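\documentclass{ifacconf}

\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq0}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\SNorm}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{Model-free funnel control under H\"older continuous measurement noise:
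the margin is one third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much measurement noise a funnel controller can tolerate when no
bounds on the plant are known. The plants are nonlinear multivariable systems with
known relative degree~$r$, constant positive definite high-frequency gain, and
nonlinear terms that are bounded whenever the output is. The noise is locally
H\"older continuous, with amplitude at most a fraction~$\delta$ of the funnel
radius, and the measured error starts within the fraction $1-\delta$. For
$\delta<1/3$, a switched derivative-free controller with input filter keeps the
true error in the funnel with bounded input. Outside finitely many intervals of
prescribed total length, the input bound is independent of the noise. For
$\delta>1/3$, no deterministic causal controller keeps the funnel with bounded input
on the whole class. If it keeps the funnel, then its worst-case long-run input under
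smooth noise of slope~$L$ grows at least like~$L^r$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A \emph{funnel controller} in the sense of \cite{IRS02} confines the tracking error
of an uncertain system to a region chosen by the designer. It differs from robust
high-gain designs in being \emph{model-free}: one feedback law serves all systems of
a given structure, and no bound on parameters or disturbances enters the design.
The theory and its applications are surveyed by \cite{BIR25}.

For relative degree $r\ge2$, the standard controllers feed back $r-1$ derivatives of
the output \citep{BLR18,BIR21}. Since a noisy signal should not be differentiated,
much effort has gone into removing them, by backstepping filters \citep{IRT07} and
by the funnel pre-compensator \citep{BR18,Lanza22}. With this motivation,
\cite{DSB25} found a particularly simple solution for $r=2$. They filter the input
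and force the filter state to follow the funnel control law for relative degree one.
\cite{SB26} extended this \emph{input filter} to all~$r$.

Whether such designs can cope with noise is a separate question. The last two works
assume exact measurements. The usual way to include noise is to regard it as part of
the reference signal, see \cite{Hackl17}. This requires the noise to have bounded
derivatives, and the input bound depends on them. The difficulty is real. In
Section~\ref{Sec:Example}, arbitrarily small smooth noise rules out a bounded input
for the controller of \cite{DSB25}, and \cite{DLBRS23} report experiments in which
noise pushed the error out of the funnel. The recent velocity-free designs of
\cite{PJ26} and \cite{GPKBV26} study noise in simulations. Their theorems concern
exact measurements and require a parameter to be small relative to the plant, so
they are not model-free in the above sense. The same restriction applies to
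\cite{CK19} and \cite{Lanza24}. To our knowledge, no model-free funnel controller
has been shown to tolerate a fixed positive noise amplitude without a bound on its
rate of change, even for $r=1$.

The present paper gives such a controller and finds the threshold for the
amplitude. We consider the system class of \cite{DSB25} and \cite{SB26}, and locally
H\"older continuous noise which is bounded by a fraction~$\delta$ of the funnel
radius. The measured error has to start within the fraction $1-\delta$. For every
relative degree, output dimension and admissible funnel, the threshold is $1/3$.
\begin{itemize}
\item If $\delta<1/3$, a model-free and derivative-free controller keeps the true
error in the funnel with bounded input. Outside finitely many intervals of
prescribed total length, the input obeys a bound that is the same for all such noise
signals (Theorem~\ref{Thm:Main}).
\item If $\delta>1/3$, every deterministic causal controller that keeps the funnel
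on the whole class has an unbounded input for some plant and some smooth noise. For
noise of slope at most~$L$, its worst-case long-run input is at least of
order~$L^r$, as for an $r$-fold differentiator (Theorem~\ref{Thm:Sharp}).
\end{itemize}
In the first statement, neither the exceptional intervals nor some regularity
beyond continuity can be dispensed with (Proposition~\ref{Prop:Limits}). The
threshold is caused by the lack of a model: on the integrator chains that prove the
second statement, a known disturbance bound raises it to~$1$
(Remark~\ref{Rem:Known}). We do not decide the case $\delta=1/3$.

The input filter and the reduction to first order are taken from \cite{DSB25} and
\cite{SB26}. Raising a gain at threshold crossings goes back at least to
\cite{MD91}, searching a dense set of matrices to \cite{Mar85}, and alternating
between a fast and a noise-attenuating mode to \cite{AK09}. The lower bounds use
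that smooth noise cannot be distinguished from a smooth signal, an argument familiar
from robust differentiation \citep{Levant98,SH23}. The new element of the design is
to apply the funnel law to the measurement only in short phases, which centre the
true error, and to show that the number of these phases is bounded independently of
the noise.

\subsubsection{Nomenclature:}
We write $\Rp=[0,\infty)$, $\Norm{\cdot}$ for the Euclidean norm and the induced
matrix norm, $\SNorm{\cdot}$ for the essential supremum norm, and $\B$ for the open
unit ball of~$\R^m$. The spaces $\cC^k$, $L^\infty$, $L^\infty_{\rm loc}$ and
$W^{k,\infty}$ have their usual meaning. A function $h$ is \emph{H\"older} on an
interval if $\Norm{h(t)-h(s)}\le H|t-s|^\alpha$ there for some $H>0$ and
$\alpha\in(0,1]$. A matrix $G$, not necessarily symmetric, is \emph{positive
definite} if $\ip{z}{Gz}>0$ for all $z\ne0$.

\section{Problem formulation}

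\subsection{System class}
Let $m,r\in\N$ and $t_0\ge0$. The systems under consideration are
\begin{equation}\label{eq:Sys}
\begin{aligned}
y^{(r)}(t)&=\sum_{i=1}^{r}R_iy^{(i-1)}(t)+\Gamma u(t)\\
&\quad+f\big(\oT(y,\dots,y^{(r-1)})(t)\big),\\
y|_{[0,t_0]}&=y^0\in\cC^{r-1}([0,t_0],\R^m),
\end{aligned}
\end{equation}
with $u(t),y(t)\in\R^m$. For $t_0=0$, the initial condition prescribes
$y(0),\dots,y^{(r-1)}(0)$.

\begin{definition}\label{Def:Class}
System~\eqref{eq:Sys} belongs to $\cN^{m,r}$ if $R_i\in\R^{m\times m}$, the matrix
$\Gamma\in\R^{m\times m}$ is positive definite, $f\in\cC(\R^q,\R^m)$ for some
$q\in\N$, and $\oT:\cC(\Rp,\R^m)^r\to L^\infty_{\rm loc}([t_0,\infty),\R^q)$ has the
following properties.
\begin{enumerate}[(i)]
\item \emph{Causality}: for $t\ge t_0$, the restriction $\oT(X)|_{[t_0,t]}$ depends
only on $X|_{[0,t]}$.
\item \emph{Local Lipschitz property}: for $t\ge t_0$ and
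$X\in\cC([0,t],\R^m)^r$, there are $\Delta,\eps,c>0$ such that
\[
\Norm{\oT(X_1)-\oT(X_2)}_{L^\infty(I)}\le c\Norm{X_1-X_2}_{L^\infty(I)}
\]
on $I=[t,t+\Delta]$, for all continuous extensions $X_1,X_2$ of $X$ that stay
$\eps$-close to $X(t)$ on~$I$.
\item \emph{BIBO property}: for each $c_0>0$ there is $c_1>0$ such that
$\SNorm{y_1}\le c_0$ implies $\SNorm{\oT(y_1,\dots,y_r)}\le c_1$.
\end{enumerate}
\end{definition}

This is the class of \cite{SB26}, with $r=1$ admitted. For $r=2$ it contains the
class of \cite{DSB25}. Bounded disturbances $d$ are included, because the constant
operator $\oT(X)=d$ satisfies (i)--(iii). The designer knows $m$ and $r$, but has no
bounds on $R_i$, $\Gamma$, $f$ or~$\oT$.

\subsection{Control objective}
Fix a function $\phi$ in
\[
\cG:=\{\phi\in W^{1,\infty}(\Rp,\R)\mid \textstyle\inf_{t\ge0}\phi(t)>0\}
\]
and let $\psi:=1/\phi$ be the funnel radius. For a reference
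$\yr\in W^{1,\infty}(\Rp,\R^m)$, the true and the measured error are
\[
e:=y-\yr,\qquad \tilde e:=e+n.
\]
The controller observes the system only through $\tilde e$. The noise $n$ belongs to
the set $\cV_\delta$ of all functions $\Rp\to\R^m$ that are H\"older on each compact
interval and satisfy
\[
\phi(t)\Norm{n(t)}\le\delta\quad\text{for all }t\ge0 .
\]
The H\"older exponents and constants are unknown and may depend on the interval.
Thus $n$ may be nowhere differentiable, or oscillate faster and faster.

\begin{definition}\label{Def:Tol}
A controller \emph{tolerates the noise level} $\delta\in[0,1)$ if, for every system
in $\cN^{m,r}$, every $y^0$ and every $\yr$, there is $U>0$ with the following
property. For all $n\in\cV_\delta$ with $\phi(t_0)\Norm{\tilde e(t_0)}<1-\delta$,
the closed loop has a global solution, and every maximal solution is global and
satisfies
\begin{enumerate}[(O1)]
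\item $\phi(t)\Norm{e(t)}<1$ for all $t\ge t_0$,
\item $u$ is essentially bounded,
\item $\Norm{u(t)}\le U$ for almost all sufficiently large $t$.
\end{enumerate}
\end{definition}

Objective (O1) concerns the true error. In (O3), the bound $U$ does not depend on
$n$, and in particular not on its bandwidth.

\section{Controller design}
All singular gains are built from the smooth bijection
\[
b:\B\to\R^m,\qquad b(v):=\exp\Big(\frac{1}{1-\Norm{v}^2}\Big)v .
\]
The design parameters are a number $\rho\in(0,1]$, durations $\tau_k>0$, and a
sequence $(K_k)_{k\in\N}$ that is dense in $\R^{m\times m}$. For $m=1$, one may take
$K_k=1$ instead. We put
\[
\ell_k:=2^k,\qquad w(t):=\phi(t)\tilde e(t)/\rho .
\]
The first part of the controller is an input filter. With $\xi_r:=u$ and
$i=1,\dots,r-1$, it reads
\begin{equation}\label{eq:Filter}
\boxed{
\begin{aligned}
\dot\xi_i&=-\xi_i+\xi_{i+1},&\xi_i(t_0)&=0,\\
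\theta_i&=\xi_i-\xi_i^\star,&\xi^\star_{i+1}&=-b(\theta_i),\\
u&=\xi_r^\star.
\end{aligned}}
\end{equation}
For $r=1$, this is just $u=\xi_1^\star$. The second part generates $\xi_1^\star$ in
cycles $k=1,2,\dots$. Cycle $k$ starts at a time $a_k$, where $a_1:=t_0$. It begins
with a \emph{recovery phase} on $[a_k,s_k]$, $s_k:=a_k+\tau_k$, in which
\begin{equation}\label{eq:Rec}
\boxed{
\begin{aligned}
\xi_1^\star(t)&=o_k-b\big(\gamma_k(t)w(t)\big),\\
\gamma_k(t)&=1+(\ell_k-1)(t-a_k)/\tau_k .
\end{aligned}}
\end{equation}
This is followed by an \emph{averaging phase} on $[s_k,a_{k+1})$, in which
\begin{equation}\label{eq:Avg}
\boxed{
\begin{aligned}
\xi_1^\star(t)&=b(p(t)),\\
\dot p(t)&=-\ell_k\big(b(p(t))+\ell_kK_kw(t)\big),\\
a_{k+1}&=\inf\{t\ge s_k\mid \Norm{w(t)}=1-1/\ell_k\},
\end{aligned}}
\end{equation}
with $\inf\emptyset=\infty$. The offset $o_k$ and the value $p(s_k)$ are fixed by
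requiring that $\xi_1^\star$ be continuous with $\xi_1^\star(t_0)=0$, that is,
\[
o_k=\xi_1^\star(a_k)+b(w(a_k)),\qquad p(s_k)=b^{-1}(\xi_1^\star(s_k)).
\]

No derivative of $\tilde e$ or $\yr$ is used. A recovery phase squeezes the measured
error almost to zero. This may take a large input, but it leaves the true error
within about $\delta\psi$ of zero. In an averaging phase, $\xi_1^\star$ is a smoothed
version of the linear feedback $-\ell_kK_kw$, and the measurement enters no singular
gain directly. For a suitable $k$, this feedback holds the true error within about
$\delta\psi$, and hence the measured error within about $2\delta\psi$. If
$2\delta<\rho$, no further cycle is triggered. Since (O1) asks for
$\rho+\delta\le1$, we arrive at $\delta<1/3$.

A \emph{solution} of the closed loop \eqref{eq:Sys}--\eqref{eq:Avg} on
$[t_0,\omega)$ passes through finitely many phases on each compact subinterval. In
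each phase, it solves the respective equations in the sense of Carath\'eodory, with
all arguments of $b$ in~$\B$. It satisfies the initial conditions, and
$y,\dots,y^{(r-1)}$ and $\xi_1,\dots,\xi_{r-1}$ are continuous. A solution without
proper right extension is \emph{maximal}.

\begin{thm}\label{Thm:Main}
Consider a system in $\cN^{m,r}$ with initial trajectory $y^0$. Let $\phi\in\cG$,
$\yr\in W^{1,\infty}(\Rp,\R^m)$, $\rho\in(0,1]$ and $\delta\in[0,1-\rho]$. Assume
that $\delta<\rho/2$ or $\sum_k\tau_k=\infty$. Then, for every $n\in\cV_\delta$ with
$\phi(t_0)\Norm{\tilde e(t_0)}<\rho$, the closed loop
\eqref{eq:Sys}--\eqref{eq:Avg} has a maximal solution, and each maximal solution
satisfies:
\begin{enumerate}[(i)]
\item $\omega=\infty$, and $u$ is continuous.
\item $\phi(t)\Norm{e(t)}<\rho+\delta\le1$ for all $t\ge t_0$.
\end{enumerate}
If $\delta<\rho/2$, then there are $N\in\N$ and $U>0$, independent of $n$ and of the
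solution, such that in addition:
\begin{enumerate}[(i),start=3]
\item At most $N$ cycles are started.
\item $\Norm{u(t)}\le U$ for all $t\ge t_0$ outside the intervals
$[a_k,a_k+2\tau_k]$.
\item $u$, $\xi_1,\dots,\xi_{r-1}$ and $y,\dots,y^{(r-1)}$ are bounded, and
$\sup_{t\ge t_0}\phi(t)\Norm{e(t)}<1$.
\end{enumerate}
In particular, for $\delta<1/3$, the controller with $\rho=1-\delta$ tolerates the
noise level~$\delta$.
\end{thm}

With $\tau_k=2^{-k-1}\tau$, the intervals in (iv) have total length less than any
prescribed $\tau>0$. With $\rho=2/3$, a single controller serves all $\delta<1/3$,
provided that $\phi(t_0)\Norm{\tilde e(t_0)}<2/3$.

The proof uses two properties of $b$. The first replaces the usual funnel argument,
which differentiates the norm of the error and is not available here.

\begin{lem}\label{Lem:Rough}
Let $I=[a,\omega)$ be bounded and $v:I\to\B$. Suppose that $h$ is H\"older on $I$,
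that $v-h$ is locally absolutely continuous, and that
\[
\ddt(v-h)=-\kappa(t)\,G\,b(v)\quad\text{a.e.},
\]
where $G$ is positive definite and $\kappa$ is a bounded measurable function with
$\kappa\ge\kappa_0>0$. Then $\sup_I\Norm{v}<1$, and $b(v)$ is H\"older on~$I$.
\end{lem}
\begin{pf}
Let $H,\alpha$ be a H\"older constant and exponent of $h$, and let
$\ip{z}{Gz}\ge\lambda\Norm{z}^2$ with $\lambda>0$. For $\eps\in(0,1/4)$ put
$\Delta:=(\eps/(2H))^{1/\alpha}$. Choose $\eps$ so small that
$\Norm{v(a)}<1-2\eps$, $\Norm{G}\eps\le\lambda/4$ and
\[
\kappa_0\lambda\Delta\exp(1/(4\eps))>4 .
\]
Suppose that $\Norm{v(t_2)}=1-\eps$ for some $t_2\in I$. Let $t_1$ be the last time
before $t_2$ with $\Norm{v(t_1)}=1-2\eps$, and set
\[
t_\star:=\max\{t_1,t_2-\Delta\},\qquad z:=v-h+h(t_\star).
\]
On $[t_\star,t_2]$ we have $\Norm{z-v}\le\eps/2$, $\Norm{v}\ge1/2$ and
$1-\Norm{v}^2\le4\eps$. Hence
$\ip{z}{Gv}\ge\lambda/4-\Norm{G}\eps/2\ge\lambda/8$, and
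\[
\ddt\Norm{z}^2\le-\tfrac14\kappa_0\lambda\exp(1/(4\eps))<-1/\Delta .
\]
If $t_\star=t_2-\Delta$, this gives $\Norm{z(t_2)}^2<\Norm{v(t_\star)}^2-1<0$. If
$t_\star=t_1$, it gives $\Norm{v(t_2)}\le\Norm{z(t_1)}+\eps/2<1-\eps$. Both are
impossible, so $\Norm{v}<1-\eps$ on~$I$. It follows that $v-h$ is Lipschitz and $v$
is H\"older. As $b$ is Lipschitz on the closed ball of radius $1-\eps$, the function
$b(v)$ is H\"older too.\hfill$\Box$
\end{pf}

The second property is that the distance to the singularity is restored at a rate
which does not depend on the initial value.

\begin{lem}\label{Lem:Forget}
For all $L\ge0$ and $\Delta>0$ there is $\eps\in(0,1)$ with the following property.
If $v:[a,\omega)\to\B$ is locally absolutely continuous and
$\Norm{\dot v+\ell b(v)}\le L$ a.e.\ for some $\ell\ge1$, then
$\Norm{v(t)}\le1-\eps$ for all $t\in[a+\Delta,\omega)$.
\end{lem}
\begin{pf}
Choose $\eps$ such that $\Norm{b(v)}\ge L+1/\Delta$ for $\Norm{v}\ge1-\eps$. In this
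region, $\ddt\Norm{v}\le-1/\Delta$. If $\Norm{v(t)}>1-\eps$, then $v$ has therefore
been in the region on all of $[a,t]$. For $t\ge a+\Delta$, this would give
$\Norm{v(t)}\le\Norm{v(a)}-1<0$.\hfill$\Box$
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{Thm:Main}.}
We call a constant \emph{uniform} if it depends neither on $n$ nor on the solution.
We set $\theta_r:=0$, so that $\xi_i=\xi_i^\star+\theta_i$ for $i=1,\dots,r$.

\noindent\emph{Step 1}: Existence.
In each phase, the closed loop has the form
\[
\dot X(t)=F\big(t,X(t),\oT(y,\dots,y^{(r-1)})(t)\big),
\]
where $X$ collects $y,\dots,y^{(r-1)}$, $\xi_1,\dots,\xi_{r-1}$ and, in an averaging
phase,~$p$. The map $F$ is continuous on $\mathcal{E}\times\R^q$, where
$\mathcal{E}$ is the relatively open set of all $(t,X)$ for which the arguments of
$b$ lie in~$\B$. For an operator as in Definition~\ref{Def:Class}, such an equation
has a local solution for every continuous history that ends in~$\mathcal{E}$. This
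is the standard consequence of Schauder's theorem, see \citet[Thm.~B.1]{IR09} and its
use in \cite{DSB25}.

At $t_0$ we have $\Norm{w}<1$ and $\theta_i=0$. At a change of phase, all $\theta_i$
are continuous. Moreover, $\Norm{w(a_k)}<1$ and
\begin{equation}\label{eq:Centred}
\Norm{w(s_k)}<1/\ell_k\le1-1/\ell_k ,
\end{equation}
because $\gamma_k(s_k)=\ell_k$. So each phase that is reached can be started and has
positive length. By Zorn's lemma, a maximal solution exists. Fix any maximal
solution. On $[t_0,\omega)$, the input is continuous, $\Norm{\theta_i}<1$ and
$\Norm{w}<1$. The last inequality gives $\phi\Norm{e}<\rho+\delta$.

\noindent\emph{Step 2}: Reduction to first order.
By Step~1, $y$ has a uniform bound on $[0,\omega)$. Apply the BIBO property to
$(y,\dots,y^{(r-1)})$, frozen after an arbitrary time $t<\omega$. By causality and
continuity of $f$, the function $f(\oT(y,\dots,y^{(r-1)}))$ has a uniform essential
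bound on $[t_0,\omega)$. Define matrices $A_0,\dots,A_r$, with $A_r=I_m$, by
\[
s^rI_m-\sum_{i=1}^rR_is^{i-1}=\sum_{j=0}^rA_j(s+1)^j .
\]
With $D:=\ddt+1$, put
\begin{equation}\label{eq:Zeta}
\zeta_i:=\sum_{j=i}^rA_jD^{j-i}y-\Gamma\xi_{r-i},\quad i=0,\dots,r-1 .
\end{equation}
Then $\zeta_0=f(\oT(y,\dots,y^{(r-1)}))$ by~\eqref{eq:Sys}. Since
$D\xi_j=\xi_{j+1}$,
\[
\dot\zeta_i=-\zeta_i+\zeta_{i-1}-A_{i-1}y,\quad i=1,\dots,r-1 .
\]
For these $i$, the values $\zeta_i(t_0)$ are determined by $y^0$. By induction, all
$\zeta_i$ have uniform bounds. Now set
\[
\chi:=\phi/\rho,\qquad x:=\chi e,\qquad \mu:=\delta/\rho,
\]
so that $w=x+\chi n$ and $\Norm{\chi n}\le\mu$. Equation~\eqref{eq:Zeta} for $i=r-1$
yields
\begin{equation}\label{eq:First}
\dot x=g+\chi\Gamma\xi_1^\star,\qquad\Norm{g}\le C_1\quad\text{a.e.},
\end{equation}
with a uniform constant $C_1$, where
\[
g:=\dot\chi e+\chi\big(\Gamma\theta_1+\zeta_{r-1}-(I_m+A_{r-1})y
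-\dot y_{\rm ref}\big).
\]

\noindent\emph{Step 3}: A maximal solution with finitely many phases is global.
Suppose that $\omega<\infty$, and let $I=[a,\omega)$ be the last phase. The bounds in
this step need not be uniform.

If $I$ lies in the recovery phase of cycle $k$, then \eqref{eq:Rec}
and~\eqref{eq:First} show that Lemma~\ref{Lem:Rough} applies to $v=\gamma_kw$, with
$\kappa=\gamma_k\chi$, $G=\Gamma$ and
\[
h(t)=(\gamma_k\chi n)(t)+\int_a^t\big(\dot\gamma_kx+\gamma_k(g+\chi\Gamma o_k)\big).
\]
If $I$ lies in the averaging phase, the lemma applies to $v=p$, with
$\kappa=\ell_k$, $G=I_m$ and $h(t)=-\int_a^t\ell_k^2K_kw$. In both cases,
$\xi_1^\star$ is H\"older on~$I$.

Assume that $\xi_i^\star$ is H\"older on $I$ for some $i\le r-1$. Then
$\xi_i=\xi_i^\star+\theta_i$ is bounded, and
\begin{equation}\label{eq:Xi}
\dot\xi_i=-b(\theta_i)+\theta_{i+1}-\xi_i .
\end{equation}
So Lemma~\ref{Lem:Rough} applies to $v=\theta_i$, with $\kappa=1$, $G=I_m$ and
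$h(t)=-\xi_i^\star(t)+\int_a^t(\theta_{i+1}-\xi_i)$. Hence $\xi_{i+1}^\star$ is
H\"older on~$I$.

By induction, all arguments of $b$ stay in a compact subset of $\B$, and
$\xi_1,\dots,\xi_{r-1},u$ are bounded on~$I$. Reading~\eqref{eq:Zeta} for
$i=r-1,\dots,0$ shows in turn that $\dot y,\dots,y^{(r)}$ are essentially bounded.
Thus $X$ is Lipschitz on $I$, and $(t,X(t))$ converges to a point of $\mathcal{E}$ as
$t\to\omega$. By Step~1, the solution can be continued, in the next phase if the
current one ends at $\omega$ and in the current phase otherwise. This contradicts
maximality.

If $\sum_k\tau_k=\infty$, then a solution with infinitely many phases is global as
well, and (i) and (ii) follow. From now on, let $\delta<\rho/2$, that is, $\mu<1/2$.

\noindent\emph{Step 4}: The number of cycles has a uniform bound.
Put $\eps:=(1-2\mu)/6$, $\chi_0:=\inf_{t\ge0}\chi(t)$, and
\[
C_2:=C_1+\SNorm{\dot\chi}\Norm{\Gamma},\qquad C_3:=\SNorm{\chi}\Norm{\Gamma}.
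\]
Let $c:=1$ if $(K_k)$ is dense, and $c:=\Gamma$ if $m=1$ and $K_k=1$. As $\Gamma$ is
invertible, in both cases infinitely many $k$ satisfy
$\Norm{\Gamma K_k-cI_m}\le c\eps$. Let $N$ be the first of them for which
$\ell:=\ell_N$ satisfies
\[
(1+C_3)/\ell\le\eps,\qquad C_2\le c\chi_0\ell\eps .
\]
This number is uniform. Suppose that the averaging phase of cycle $N$ is reached. In
this phase, consider
\[
z:=x+\chi\Gamma p/\ell .
\]
Since $\Norm{p}<1$, we have $\Norm{w-z}\le\mu+C_3/\ell\le\mu+\eps$. Together
with~\eqref{eq:Centred}, this gives
\[
\Norm{z(s_N)}\le1/\ell+\mu+C_3/\ell\le\mu+\eps .
\]
By \eqref{eq:Avg} and~\eqref{eq:First}, the term $b(p)$ cancels from the derivative
of~$z$:
\[
\dot z=g+\dot\chi\Gamma p/\ell-\chi\ell\,\Gamma K_Nw .
\]
Using $\Norm{w}<1$, we find
\begin{align*}
\ip{z}{\Gamma K_Nw}&\ge c\ip{z}{w}-c\eps\Norm{z}\\
&\ge c\Norm{z}\big(\Norm{z}-\mu-2\eps\big),
\end{align*}
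and therefore, almost everywhere,
\begin{align*}
\tfrac12\ddt\Norm{z}^2
&\le C_2\Norm{z}-c\chi\ell\Norm{z}\big(\Norm{z}-\mu-2\eps\big)\\
&\le-c\chi\ell\Norm{z}\big(\Norm{z}-\mu-3\eps\big).
\end{align*}
Hence $\Norm{z}\le\mu+3\eps$ throughout the phase, and
\[
\Norm{w}\le2\mu+4\eps=1-2\eps<1-1/\ell .
\]
Cycle $N+1$ is therefore never started. This proves (iii), and with Steps~1 and~3
also (i) and~(ii).

\noindent\emph{Step 5}: The uniform input bound.
Fix a cycle $k\le N$ that is started. Put $\Delta:=\tau_k/r$ and
$I_{k,i}:=[s_k+i\Delta,a_{k+1})$. We claim that there are uniform constants $L_{k,i}$
such that
\begin{equation}\label{eq:Unif}
\Norm{\xi_i^\star}\le L_{k,i},\quad\Norm{\dot\xi_i^\star}\le L_{k,i}
\quad\text{on }I_{k,i}
\end{equation}
for $i=1,\dots,r$. By~\eqref{eq:Avg}, $\Norm{\dot p+\ell_kb(p)}\le\ell_k^2\Norm{K_k}$.
So Lemma~\ref{Lem:Forget} gives $p$ a uniform distance from $\partial\B$ on
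$I_{k,1}$, whatever the value $p(s_k)$. Then $b(p)$, $b'(p)$ and $\dot p$ have uniform
bounds there, which is~\eqref{eq:Unif} for $i=1$.

If \eqref{eq:Unif} holds for some $i\le r-1$, then~\eqref{eq:Xi} gives
\[
\Norm{\dot\theta_i+b(\theta_i)}
=\Norm{\theta_{i+1}-\theta_i-\xi_i^\star-\dot\xi_i^\star}\le2+2L_{k,i}
\]
on $I_{k,i}$. By Lemma~\ref{Lem:Forget}, the functions $b(\theta_i)$, $b'(\theta_i)$
and $\dot\theta_i$ have uniform bounds on $I_{k,i+1}$. This is~\eqref{eq:Unif}
for $i+1$. The constants $L_{k,i}$ depend only on $\ell_k$, $K_k$, $\tau_k$ and~$r$.
Since $u=\xi_r^\star$ and $I_{k,r}=[a_k+2\tau_k,a_{k+1})$, assertion (iv) holds with
$U:=\max_{k\le N}L_{k,r}$.

\noindent\emph{Step 6}: Assertion (v).
The input is continuous and is bounded outside a compact set, so it is bounded. The
filter is stable, so all $\xi_i$ are bounded, and by~\eqref{eq:Zeta} so are
$\dot y,\dots,y^{(r-1)}$. In the averaging phases, $\Norm{w}\le1-1/\ell_N$. The
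recovery phases form a compact set on which $\Norm{w}<1$. Hence
$\sup\Norm{w}<1$, and $\sup\phi\Norm{e}<\rho+\delta\le1$.\hfill$\Box$

\begin{rem}\label{Rem:Sym}
For symmetric $\Gamma$, the dense sequence can be avoided at the cost of a smaller
noise level. Take $K_k=I_m$ and apply the estimate of Step~4 to each coordinate of
$z$ in an orthonormal eigenbasis of $\Gamma$, with $c$ the corresponding eigenvalue.
For any $\eps>0$ and large $\ell$, this gives $\Norm{z}\le\sqrt m(\mu+3\eps)$. So the
proof goes through if $(1+\sqrt m)\mu<1$. For $\rho=1-\delta$, this condition reads
$\delta<1/(2+\sqrt m)$.
\end{rem}

\section{Sharpness}
The lower bounds need only the \emph{test systems}
\begin{equation}\label{eq:Test}
y^{(r)}=d(t)+u,\qquad y(0)=\dots=y^{(r-1)}(0)=0,
\end{equation}
with $t_0=0$, $\yr=0$ and bounded $d\in\cS$. Here $\cS$ is the set of smooth
functions $\Rp\to\R^m$ that vanish near~$0$. These systems belong to $\cN^{m,r}$. If
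$J$ denotes integration from $0$, the measurement is
\[
\tilde e=J^ru+h,\qquad h:=J^rd+n .
\]
Thus $d$ and $n$ affect the feedback loop only through~$h$.

\begin{definition}\label{Def:Det}
A controller is \emph{deterministic and causal} if any two closed-loop solutions for
test systems with continuous noise, which exist on $[0,T]$ and whose signals $h$ agree
on $[0,T]$, have the same input a.e.\ on $[0,T]$. It is \emph{safe at level} $\delta$
if, for every test system and every $n\in\cS\cap\cV_\delta$, the closed loop has a
global solution with $u\in L^\infty_{\rm loc}$ that satisfies~(O1).
\end{definition}

The first property holds for every non-anticipating law $\tilde e\mapsto u$ under
which the test systems have unique solutions. Such a law may be time-varying,
switched or infinite-dimensional. It may use $\phi$ and $\delta$, and it may
differentiate $\tilde e$ exactly. The controller \eqref{eq:Filter}--\eqref{eq:Avg} is
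an example, since its equations are locally Lipschitz in the state. By
Theorem~\ref{Thm:Main}, it is safe at any given level $\delta<1$ if $\rho=1-\delta$
and $\sum_k\tau_k=\infty$.

\begin{thm}\label{Thm:Sharp}
Let $m,r\in\N$, $\phi\in\cG$ and $\delta\in(1/3,1)$. There are $c,\bar d,L_0>0$,
depending only on $r$, $\phi$ and $\delta$, such that the following holds for every
deterministic and causal controller that is safe at level~$\delta$.
\begin{enumerate}[(i)]
\item There are a test system with $\SNorm{d}\le\bar d$ and a noise
$n\in\cS\cap\cV_\delta$ for which $u\notin L^\infty$.
\item For each $L\ge L_0$, there are a test system with $\SNorm{d}\le\bar d$ and a
noise $n\in\cS\cap\cV_\delta$ with $\SNorm{\dot n}\le L$ for which
\[
\esssup_{t\ge T}\Norm{u(t)}\ge cL^r\quad\text{for all }T\ge0 .
\]
\end{enumerate}
\end{thm}

For test systems, the constant $U$ of Theorem~\ref{Thm:Main} depends on $d$ only
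through a bound on $\SNorm{d}$. So, as $\delta$ passes $1/3$, the best worst-case
long-run input changes from being bounded in $L$ to growing at least like~$L^r$. A
controller that tolerates a level is safe at that level, and the two theorems give
the following.

\begin{cor}
Let $m,r\in\N$ and $\phi\in\cG$. Each noise level $\delta<1/3$ is tolerated by a
deterministic and causal controller, and no level $\delta>1/3$ is.
\end{cor}

Fix a deterministic and causal controller that is safe at level~$0$. Given
$h\in\cS$ and $T>0$, take $n=0$ and a bounded $d\in\cS$ that equals $h^{(r)}$ on
$[0,T]$. Denote the resulting measurement on $[0,T]$ by $E[h]$. By
Definition~\ref{Def:Det}, this defines a continuous function $E[h]$ on $\Rp$, whose
restriction to $[0,T]$ depends only on $h|_{[0,T]}$. It is the measurement on $[0,T]$
in every closed-loop solution with $J^rd+n=h$ on $[0,T]$. The next lemma is the point
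at which the absence of bounds on $d$ matters.

\begin{lem}\label{Lem:Mask}
If the controller is safe at level $\delta\in[0,1)$, then
$\Norm{E[h](t)}\le(1-\delta)\psi(t)$ for all $h\in\cS$ and $t\ge0$.
\end{lem}
\begin{pf}
This is clear for $\delta=0$ and for $t=0$. Let $T>0$ and $0<\delta'<\delta$, and
write $E[h](T)=\Norm{E[h](T)}v$ with a unit vector~$v$. Choose a narrow bump
$n\in\cS\cap\cV_\delta$ with $n(T)=-\delta'\psi(T)v$, and a bounded $d\in\cS$ that
equals $(h-n)^{(r)}$ on $[0,T]$. Then $y(T)=E[h](T)-n(T)$, and (O1) gives
$\Norm{E[h](T)}+\delta'\psi(T)<\psi(T)$. Let $\delta'\to\delta$.\hfill$\Box$
\end{pf}

We also need an estimate of Landau--Kolmogorov type.

\begin{lem}\label{Lem:LK}
For $r\in\N$ and $Y,\eta>0$, there is $c'>0$ with the following property. If
$y\in W^{r,\infty}_{\rm loc}([T,\infty),\R^m)$ satisfies $\SNorm{y}\le Y$ and
$\Norm{y(T+\eps)-y(T)}\ge\eta$ for some $\eps>0$, then
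$\SNorm{y^{(r)}}\ge c'\eps^{-r}$.
\end{lem}
\begin{pf}
Let $M:=\SNorm{y^{(r)}}$ be finite, let $\Lambda:=\max\{1,4r^2Y/\eta\}$, and let $P$
be the Taylor polynomial of $y$ at $T$ of degree $r-1$. On $[T,T+\Lambda\eps]$ we have
$\Norm{y-P}\le(\Lambda\eps)^rM$ and $\Norm{\dot y-\dot P}\le(\Lambda\eps)^{r-1}M$.
Markov's inequality for polynomials gives
$\Norm{\dot P}\le2r^2(Y+(\Lambda\eps)^rM)/(\Lambda\eps)$ there. Hence
\[
\frac{\eta}{\eps}\le\frac{2r^2Y}{\Lambda\eps}+(2r^2+1)(\Lambda\eps)^{r-1}M .
\]
The first term on the right is at most $\eta/(2\eps)$, and the claim
follows.\hfill$\Box$
\end{pf}

In the rest of this section, $\hat v\in\R^m$ is a fixed unit vector, and
$\sigma:\R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-1/2,1/2]$ and
vanishes outside $(-1,1)$.

\noindent\textbf{Proof of Theorem~\ref{Thm:Sharp}.}
The disturbance will shift the output by one third of the funnel radius while the
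noise conceals the shift. The noise then changes its sign quickly.

\noindent\emph{Step 1}: Construction of $d$ and $n$.
Put $\eta_0:=(\delta-1/3)/2$, so that $1-\delta<2/3-\eta_0$. As $\psi$ is Lipschitz
and bounded away from zero, there is $\tau>0$ such that $|t-T|\le\tau$ implies
\begin{equation}\label{eq:Tau}
\tfrac13\psi(T)\le\delta\psi(t),\quad
(1-\delta)\psi(t)\le(\tfrac23-\eta_0)\psi(T).
\end{equation}
For $j\in\N$, let $T_j:=3j\tau$, $\eps_j\in(0,\tau/4]$ and
$v_j:=\pm\frac13\psi(T_j)\hat v$. The signs will be chosen in Step~2. Define
\[
P_j(t):=\sigma\big(\tfrac{t-T_j}{\tau}\big)v_j,\quad
Q_j(t):=2\sigma\big(\tfrac{t-T_j-\eps_j}{\eps_j}\big)v_j
\]
and
\[
d:=\sum_jP_j^{(r)},\qquad n:=\sum_j(Q_j-P_j).
\]
Terms with different $j$ have disjoint supports. We have $d,n\in\cS$, $h=\sum_jQ_j$
and
\[
\SNorm{d}\le\bar d:=\SNorm{\sigma^{(r)}}\SNorm{\psi}\tau^{-r}.
\]
The support of $Q_j$ lies in $[T_j,T_j+\tau/2]$, where $P_j=v_j$. Hence
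$\Norm{n}\le\Norm{v_j}$ on $[T_j-\tau,T_j+\tau]$, and $n\in\cV_\delta$
by~\eqref{eq:Tau}. Moreover, $n(T_j)=-v_j$ and $n(T_j+\eps_j)=v_j$.

\noindent\emph{Step 2}: The output has to move quickly.
The value $E[h](T_j)$ depends only on $Q_1,\dots,Q_{j-1}$. We can therefore choose
the signs recursively such that $\ip{v_j}{E[h](T_j)}\ge0$. Let
$\hat v_j:=v_j/\Norm{v_j}$. From $y=E[h]-n$, Lemma~\ref{Lem:Mask}
and~\eqref{eq:Tau}, we obtain
\begin{align*}
\ip{\hat v_j}{y(T_j)}&\ge\tfrac13\psi(T_j),\\
\ip{\hat v_j}{y(T_j+\eps_j)}&\le(\tfrac13-\eta_0)\psi(T_j).
\end{align*}
Lemma~\ref{Lem:LK} with $Y=\SNorm{\psi}$ and $\eta=\eta_0\inf\psi$ now gives
\[
\esssup_{t\ge T_j}\Norm{u(t)}\ge c'\eps_j^{-r}-\bar d\quad\text{for all }j\in\N .
\]

\noindent\emph{Step 3}: Choice of $\eps_j$.
A sequence $\eps_j\to0$ proves (i). For (ii), take
$\eps_j:=\SNorm{\dot\sigma}\SNorm{\psi}/L$ for all $j$, which is at most $\tau/4$ for
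large~$L$. Then $\SNorm{\dot n}\le L$, and $c'\eps_j^{-r}-\bar d\ge cL^r$ for a
suitable $c>0$ and all large~$L$.\hfill$\Box$

\begin{rem}\label{Rem:Known}
The disturbances in Theorem~\ref{Thm:Sharp} are harmless if their bound is known. Let
$\delta<1$, and consider only test systems with $\SNorm{d}\le\bar d$.
Use~\eqref{eq:Filter} with a single averaging phase that never ends, with $\rho=1$,
$p(0)=0$, the matrix $I_m$ and a fixed gain~$\ell$. As long as $\phi\Norm{e}\le1$,
estimate~\eqref{eq:First} holds with a constant that depends only on $\bar d$, $\phi$
and~$r$. Choose $\ell$ as in Step~4 of the proof of Theorem~\ref{Thm:Main}, but with
$\eps=(1-\delta)/5$. Since $z(0)=0$, the estimate in that step gives
$\phi\Norm{e}\le\Norm{z}+\eps\le\delta+4\eps<1$. Steps~3, 5 and~6 apply with
$\Norm{w}\le2$ and yield (O1)--(O3). On the test systems, not knowing the bound thus
costs exactly a factor of three.
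\end{rem}

Theorem~\ref{Thm:Main} gives no uniform bound on the peak of the input, and it
excludes noise that is merely continuous. Both restrictions are unavoidable, however
small the noise is.

\begin{prop}\label{Prop:Limits}
Let a deterministic and causal controller be safe at level~$0$, and let $\delta>0$.
Then there are a test system and $c,L_0>0$ with the following properties.
\begin{enumerate}[(i)]
\item For each $L\ge L_0$, there is $n\in\cS\cap\cV_\delta$ with
$\SNorm{\dot n}\le L$ for which every global solution has $\SNorm{u}\ge cL^r$.
\item There is a continuous $n$ with $n(0)=0$ and $\phi\Norm{n}\le\delta$ for which
no global solution with $u\in L^\infty_{\rm loc}$ exists.
\end{enumerate}
\end{prop}
\begin{pf}
Put $A:=\delta\inf\psi$ and
\[
M:=\sup\{\ip{\hat v}{E[h](t)}\mid h\in\cS,\ t>0\}\le\SNorm{\psi}.
\]
Choose $h_0\in\cS$ and $T_0>0$ with $\ip{\hat v}{E[h_0](T_0)}>M-A/4$. By causality, we
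may assume that $h_0$ has compact support. Let $d:=h_0^{(r)}$.

(i) Take $n(t):=A\sigma((t-T_0-\eps)/\eps)\hat v$ with $\eps:=A\SNorm{\dot\sigma}/L$.
The output $y=E[h_0+n]-n$ is bounded by $\SNorm{\psi}+A$. It satisfies
$\ip{\hat v}{y(T_0)}>M-A/4$ and $\ip{\hat v}{y(T_0+\eps)}\le M-A$. Now apply
Lemma~\ref{Lem:LK}.

(ii) We construct times $T_j$ and smooth nondecreasing scalar functions $\nu_j$,
starting with $\nu_0:=0$. Write $\eta_j:=2^{-j}A/12$ and
\[
G_j:=\ip{\hat v}{E[h_0+\nu_j\hat v]},\qquad Y_j:=G_j-\nu_j .
\]
Given $T_j$ and $\nu_j$, choose a smooth nondecreasing function $\lambda_j$ that
vanishes on $[0,T_j]$ and satisfies $\lambda_j(t)\ge2^{j+1}(t-T_j)-\eta_j$. Put
$\nu_{j+1}:=\nu_j+\lambda_j$. Then $G_{j+1}=G_j$ on $[0,T_j]$. Since
$Y_{j+1}\le M-\lambda_j$, there is a first time $T_{j+1}>T_j$ with
\begin{equation}\label{eq:Fast}
Y_{j+1}(T_j)-Y_{j+1}(T_{j+1})=\eta_j+2^j(T_{j+1}-T_j).
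\end{equation}
The increment $\Delta_j:=\nu_{j+1}(T_{j+1})-\nu_j(T_j)$ satisfies
\begin{equation}\label{eq:Inc}
\Delta_j\ge2^{j+1}(T_{j+1}-T_j)-\eta_j .
\end{equation}
By \eqref{eq:Fast} and~\eqref{eq:Inc},
\[
G_{j+1}(T_{j+1})-G_j(T_j)\ge\tfrac12\Delta_j-\tfrac32\eta_j .
\]
We sum these inequalities and use $G_j(T_j)-G_0(T_0)<A/4$ and $\sum_{j\ge0}\eta_j=A/6$.
This gives $\nu_j(T_j)\le A$ for all~$j$. Then~\eqref{eq:Inc} yields
$T_{j+1}-T_j\le2^{-j}A$, so $T_j$ tends to a finite limit~$T_\infty$.

Define $\nu:=\nu_j$ on $[0,T_j]$, and $\nu:=\lim_j\nu_j(T_j)$ on $[T_\infty,\infty)$.
Then $n:=\nu\hat v$ is continuous with $\phi\Norm{n}\le\delta$. A global solution for
this noise has $\ip{\hat v}{y}=Y_j$ on $[0,T_j]$. By~\eqref{eq:Fast}, $y$ is not
Lipschitz on $[0,T_\infty]$. Hence $u$ is not essentially bounded
there.\hfill$\Box$
\end{pf}

\section{Example}\label{Sec:Example}
We compare the controller analytically with that of \cite{DSB25}. Consider the scalar
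system $\ddot y=d+u$ with a constant load $d>0$ and zero initial values. Let $\yr=0$,
$\phi=1$ and $n(t)=\delta\sin(t^2)$. To allow for the noise, we run their controller
with a tightened funnel of radius $\rho\in(\delta,1]$:
\[
\dot\xi=-\xi+u,\quad\theta=\xi+\Phi(y+n),\quad
u=\frac{-\theta}{\hat\theta^2-\theta^2},
\]
where $\Phi(s):=s/(1-s^2/\rho^2)$ and $\hat\theta>0$. Along a solution,
$|y+n|<\rho$ and $|\theta|<\hat\theta$.

Let $\delta>0$, and suppose that a global solution with bounded input exists. Then
$\xi$, $\dot\xi$, $y$ and $\ddot y$ are bounded, and hence so is~$\dot y$. As
$\ddt(\dot y-\xi)=d+\xi$, there are $t_j\to\infty$ with $\xi(t_j)\le-d/2$. At a
distance $o(1)$ from $t_j$, there are times $t_j'$ and $t_j''$ with $n(t_j')=\delta$
and $n(t_j'')=-\delta$. From $y(t_j')<\rho-\delta$ we get
$(y+n)(t_j'')\le\rho-\delta$ for large~$j$. Since $\Phi$ is increasing, this implies
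$-\xi(t_j'')<\hat\theta+\Phi(\rho-\delta)$, and in the limit
\[
d\le2\big(\hat\theta+\Phi(\rho-\delta)\big).
\]
So, for every tuning and every $\delta>0$, a sufficiently large load rules out a
global solution with bounded input. In contrast, the controller
\eqref{eq:Filter}--\eqref{eq:Avg} with $\rho=2/3$ and $K_k=1$ achieves (O1)--(O3) for
all loads $d$ and all $\delta<1/3$.

\section{Conclusion}
For the class $\cN^{m,r}$, locally H\"older continuous noise and deterministic causal
controllers, the noise margin of model-free funnel control is one third of the funnel
radius. Below this level, the input filter can be operated so that the input bound is
independent of the noise, except during finitely many short intervals. Above it, no
design that keeps the funnel avoids amplifying the noise like an $r$-fold
differentiator in the worst case. The level $1/3$ itself remains open. We have not
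optimized the constants $N$ and $U$, which may be very large. In particular, it would
be useful to reach the full margin for multivariable systems without a dense search.

\small
\begin{thebibliography}{99}

\bibitem[Ahrens and Khalil(2009)]{AK09}
J.H. Ahrens and H.K. Khalil. High-gain observers in the presence of measurement
noise: A switched-gain approach. \emph{Automatica}, 45:936--943, 2009.

\bibitem[Berger et~al.(2021)]{BIR21}
T.~Berger, A.~Ilchmann, and E.P. Ryan. Funnel control of nonlinear systems.
\emph{Math. Control Signals Syst.}, 33:151--194, 2021.

\bibitem[Berger et~al.(2025)]{BIR25}
T.~Berger, A.~Ilchmann, and E.P. Ryan. Funnel control -- a survey.
\emph{Annu. Rev. Control}, 60:101024, 2025.

\bibitem[Berger et~al.(2018)]{BLR18}
T.~Berger, H.H. L\^e, and T.~Reis. Funnel control for nonlinear systems with known
strict relative degree. \emph{Automatica}, 87:345--357, 2018.

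\bibitem[Berger and Reis(2018)]{BR18}
T.~Berger and T.~Reis. Funnel control via funnel precompensator for minimum phase
systems with relative degree two. \emph{IEEE Trans. Autom. Control}, 63:2264--2271,
2018.

\bibitem[Chowdhury and Khalil(2019)]{CK19}
D.~Chowdhury and H.K. Khalil. Funnel control for nonlinear systems with arbitrary
relative degree using high-gain observers. \emph{Automatica}, 105:107--116, 2019.

\bibitem[Dennst\"adt et~al.(2025)]{DSB25}
D.~Dennst\"adt, J.~Schaa, and T.~Berger. Funnel control with input filter for
nonlinear systems of relative degree two. arXiv:2512.17806, 2025.

\bibitem[Dr\"ucker et~al.(2023)]{DLBRS23}
S.~Dr\"ucker, L.~Lanza, T.~Berger, T.~Reis, and R.~Seifried. Experimental validation
for the combination of funnel control with a feedforward control strategy.
arXiv:2312.04380, 2023.

\bibitem[Gkesoulis et~al.(2026)]{GPKBV26}
A.K. Gkesoulis, H.E. Psillakis, G.C. Karras, C.P. Bechlioulis, and K.P. Valavanis.
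On prescribed performance differentiation and output-feedback tracking control of
uncertain Euler-Lagrange systems. arXiv:2611.35947, 2026.

\bibitem[Hackl(2017)]{Hackl17}
C.M. Hackl. \emph{Non-identifier Based Adaptive Control in Mechatronics: Theory and
Application}. Springer, Cham, 2017.

\bibitem[Ilchmann and Ryan(2009)]{IR09}
A.~Ilchmann and E.P. Ryan. Performance funnels and tracking control.
\emph{Int. J. Control}, 82:1828--1840, 2009.

\bibitem[Ilchmann et~al.(2002)]{IRS02}
A.~Ilchmann, E.P. Ryan, and C.J. Sangwin. Tracking with prescribed transient
behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7:471--493, 2002.

\bibitem[Ilchmann et~al.(2007)]{IRT07}
A.~Ilchmann, E.P. Ryan, and P.~Townsend. Tracking with prescribed transient behavior
for nonlinear systems of known relative degree. \emph{SIAM J. Control Optim.},
46:210--230, 2007.

\bibitem[Lanza(2022)]{Lanza22}
L.~Lanza. Output feedback control with prescribed performance via funnel
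pre-compensator. \emph{Math. Control Signals Syst.}, 34:715--758, 2022.

\bibitem[Lanza(2024)]{Lanza24}
L.~Lanza. On derivative-free sample-and-hold control with prescribed performance.
\emph{IFAC-PapersOnLine}, 58(17):121--126, 2024.

\bibitem[Levant(1998)]{Levant98}
A.~Levant. Robust exact differentiation via sliding mode technique.
\emph{Automatica}, 34:379--384, 1998.

\bibitem[M{\aa}rtensson(1985)]{Mar85}
B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori
information for adaptive stabilization. \emph{Syst. Control Lett.}, 6:87--91, 1985.

\bibitem[Miller and Davison(1991)]{MD91}
D.E. Miller and E.J. Davison. An adaptive controller which provides an arbitrarily
good transient and steady-state response. \emph{IEEE Trans. Autom. Control},
36:68--81, 1991.

\bibitem[Paul and Jagtap(2026)]{PJ26}
C.K. Paul and P.~Jagtap. Velocity-free funnel control of Euler-Lagrange systems: An
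artificial-delay approach. arXiv:2611.16707, 2026.

\bibitem[Schaa and Berger(2026)]{SB26}
J.~Schaa and T.~Berger. Funnel control with input filter for nonlinear systems with
arbitrary relative degree. arXiv:2605.19777, 2026.

\bibitem[Seeber and Haimovich(2023)]{SH23}
R.~Seeber and H.~Haimovich. Optimal robust exact differentiation via linear adaptive
techniques. \emph{Automatica}, 148:110725, 2023.

\end{thebibliography}
\end{document}
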